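# Heterogeneous Multi-Agent Bandits with the Fewest Hints: Decentralization Costs log log T Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hinted heterogeneous multi-agent multi-armed bandits (`HMA2B`), in which $M$ agents compete for $K$ arms and may query extra observations. Mirfakhar et al. (2025) showed that time-independent regret requires $\Omega(\log T)$ hints. They conjectured that decentralized agents must also pay $\Omega(\log T)$ regret for communication. We show that the cost of decentralization is governed by the constant in the hint budget. Every instance has two thresholds $C_{\rm cen}\le C_{\rm loc}$, which differ for almost every joint reward law and agree when the agents' rewards are independent. With $h\ln T$ hints, the best regret of an anytime decentralized policy is $\Theta(\log T)$ for $h<C_{\rm cen}$, is $\Theta(\log\log T)$ between the thresholds, and is $O(1)$ for $h>C_{\rm loc}$. A centralized policy achieves $O(1)$ as soon as $h>C_{\rm cen}$. Our main result is a linear trade-off between hints and regret, whose constants are sharp for two agents. The last regime refutes the conjecture.

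## 1 Introduction

In a heterogeneous multi-agent bandit, each agent has its own mean rewards, and agents that pull the same arm receive nothing. The agents must learn the best matching of agents to arms. Without a coordinator, they exchange information by colliding on purpose. This is cheap compared with the $\Theta(\log T)$ regret of exploration, so decentralized algorithms come close to centralized ones (Boursier and Perchet 2019; Shi et al. 2021).

Mirfakhar et al. (2025) added *hints*, which are observations of arms that are not pulled. Hints remove the regret of exploration and so expose the cost of communication. Their decentralized algorithms use $O(\log T)$ hints and have time-independent exploration regret, but spend $O(\log T)$ regret on communication.

We ask how far both quantities can be reduced at once. The answer depends on correlation between agents, which arises, for example, when two radios see the same channel occupancy. A coordinator can cancel this common noise and save hints. Decentralized agents can do so only if they keep checking that the correlation is present, and every check costs regret.

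| Hint budget $h\ln T$ | Centralized regret | Decentralized regret |
|---|---|---|
| $h<C_{\rm cen}$ | $\Theta(\log T)$ | $\Theta(\log T)$ |
| $C_{\rm cen}<h<C_{\rm loc}$ | $O(1)$ | $\Theta(\log\log T)$ |
| $h>C_{\rm loc}$ | $O(1)$ | $O(1)$ |

*Table 1: Best total regret of a consistent anytime policy on a fixed instance, including communication. The upper bound in the first row needs no hints (Shi et al. 2021, Theorem 1).*

### 1.1 Contributions

Our main lower bound (Section 3) says that a consistent decentralized policy with hint complexity $L(T)$ and regret $R(T)$ satisfies
$$\limsup_{T\to\infty}\frac{L(T)}{C_{\rm loc}\ln T}+\liminf_{T\to\infty}\frac{R(T)}{\Delta\log_M\ln T}\ \ge\ 1$$
on every instance, where $\Delta$ is the minimum gap. It covers every form of signalling, including the timing of collisions and signals that involve no collision.

In Section 4 we give policies that complete Table 1. We also construct two-agent instances on which every point of the trade-off is attained up to $O(\Delta)$. On these instances, insisting on bounded regret multiplies the number of hints by $\Omega(1/\Delta)$. Finally, we show that the restriction to anytime policies is necessary.

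### 1.2 Related Works

**Multi-agent bandits.** Boursier and Perchet (2019) used collisions to send bits. For homogeneous rewards, Wang et al. (2020) matched the centralized regret constant with bounded expected communication. Yang et al. (2023) obtained horizon-independent communication in a homogeneous model without collisions. Shi et al. (2021) gave an anytime $O(\log T)$ policy for heterogeneous and arbitrarily correlated rewards. In all these settings, a $\log\log T$ cost would be hidden by the regret of exploration.

**Bandits with hints.** Yun et al. (2018) and Degenne et al. (2018) studied extra observations for one agent. The closest work is Mirfakhar et al. (2025), whose $\Omega(\log T)$ hint bound does not distinguish centralized from decentralized policies. Our thresholds are programs in the style of Graves and Lai (1997).

**Distributed testing.** Testing under communication limits goes back to Ahlswede and Csiszár (1986). At zero rate, local typicality tests are optimal under a positivity condition (Han 1987; Shalaby and Papamarcou 1992), even with interaction (Katz et al. 2016). This is the idea behind $C_{\rm loc}$. We also borrow the rectangle property and equality testing from communication complexity (Kushilevitz and Nisan 1997), and pulse-position signalling from Verdú (1990). The new step is to determine how much information a given regret can buy across all time scales.

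## 2 Hinted Heterogeneous Multi-Agent Multi-Armed Bandits

**Basic model.** Let $2\le M<K$, and call a pair $(m,k)\in[M]\times[K]$ an *edge*. The reward tables $X(t)\in\{0,1\}^{M\times K}$ are i.i.d. with law $\nu$ and means $\mu_{m,k}$. Mirfakhar et al. specify only the Bernoulli marginals. Like Shi et al., we allow any joint law. We write $\nu_V$ for the marginal on an edge set $V$.

A *profile* $G\in[K]^M$ assigns an arm to each agent and is identified with its $M$ edges. It is a *matching* if the arms are distinct. Its utility $U(G;\nu)$ is the sum of the means of its collision-free edges. An *instance* is a law with all means in $(0,1)$ and a unique best profile $G^*=G^*(\nu)$. Every profile with a collision is then strictly worse than some matching. The minimum gap is $\Delta=\Delta(\nu)=\min_{G\ne G^*}[U(G^*;\nu)-U(G;\nu)]$.

**Feedback and hints.** In round $t$, each agent $m$ chooses an arm to pull and at most one other arm $k$ to query. It then observes whether it collided, its reward (zero after a collision), and the hint $X_{m,k}(t)$.

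**Policies.** In a *decentralized* policy, an agent acts on its own observations, its rank $m$, and private or shared randomness. A *centralized* policy pools all observations. Except in Section 4.4, policies are *anytime*: they do not know $T$.

**Regret and hint complexity.** Let $G(t)$ be the profile pulled in round $t$, and let $\ell(t)$ count the hints up to time $t$. Define
$$R_\nu(T)=\mathbb E_\nu\sum_{t\le T}\big[U(G^*;\nu)-U(G(t);\nu)\big],\qquad L_\nu(T)=\mathbb E_\nu\,\ell(T).$$
A round with $G(t)\ne G^*$ is a *deviation*. If $D(t)$ counts the deviations up to time $t$, then $R_\nu(T)\ge\Delta\,\mathbb E_\nu D(T)$. A policy is *consistent*, or uniformly fast convergent, if $R_\lambda(T)=o(T^\alpha)$ for every instance $\lambda$ and every $\alpha>0$.

## 3 Lower Bounds on Hints and Regret

### 3.1 Preliminaries

Fix a partition $\Pi$ of the agents into $q$ blocks. We define the hint rate needed if observations are pooled only within blocks.

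For a matching $G$ and a block $B$, let $G_B=\{(m,G_m):m\in B\}$. A *view* of $B$ is a set $V$ with $G_B\subseteq V\subseteq B\times[K]$ that has at most one edge outside $G$ in each row. Its cost is $|V\setminus G|$, the number of hints needed to observe it. For weights $x\ge0$ on the views of all blocks, let $\operatorname{cost}(x)=\sum_V|V\setminus G|\,x_V$.

Let $\Lambda(G)$ be the compact set of laws $\lambda$ under which some matching $G'\ne G$ has $U(G';\lambda)\ge U(G;\lambda)$. For an instance $\nu$, take the views of $G^*$ and define
$$\operatorname{Alt}_\Pi(\nu)=\{\lambda\in\Lambda(G^*):\lambda_{G^*_B}=\nu_{G^*_B}\text{ for all }B\in\Pi\},$$
$$I_\Pi(x)=\inf_{\lambda\in\operatorname{Alt}_\Pi(\nu)}\sum_Vx_V\,\mathrm{KL}(\nu_V\|\lambda_V),\qquad C_\Pi(\nu)=\inf\{\operatorname{cost}(x):I_\Pi(x)\ge1\},$$
with $0\cdot\infty=0$. We call $x$ *feasible* if $I_\Pi(x)\ge1$. We write $C_{\rm cen}$ for the partition with one block and $C_{\rm loc}$ for the partition into singletons.

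**Proposition 1.** *Every instance has $0<C_{\rm cen}\le C_{\rm loc}<\infty$. Moreover,*

1. *$C_{\rm cen}=C_{\rm loc}$ if the rows of $X(t)$ are independent;*
2. *$C_{\rm cen}<C_{\rm loc}$ for Lebesgue-almost every $\nu$.*

### 3.2 Warm-up: Centralized Policies

**Theorem 1.** *If a consistent policy, centralized or not, has $\limsup L_\nu(T)/\ln T<C_{\rm cen}(\nu)$, then $\liminf R_\nu(T)/\ln T>0$.*

This is the Graves–Lai bound with hints as the cost.

### 3.3 Decentralized Policies

**Theorem 2.** *For every consistent decentralized policy, every instance $\nu$, and every partition $\Pi$ with $q\ge2$ blocks,*
$$\limsup_{T\to\infty}\frac{L_\nu(T)}{C_\Pi(\nu)\ln T}+\liminf_{T\to\infty}\frac{R_\nu(T)}{\Delta\,\log_q\ln T}\ \ge\ 1 .$$

In particular, regret $o(\log\log T)$ forces a hint rate of at least $C_{\rm loc}$, as if the agents' rewards were independent.

The proof counts evidence. By time $t$, the agents need about $\ln t$ nats against alternatives in which the blocks are independent. Hints supply at most $\ell(t)/C_\Pi$ nats against the hardest such alternative. A deviation at time $s$ supplies at most about $(q-1)\ln s$ more, through its timing. It can therefore replace hints from time $s$ until time $s^q$, which is one unit of $\log_q\ln t$. Appendix A proves the results of this section.

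## 4 Algorithms that Match the Lower Bounds

### 4.1 Certify-and-Verify Framework

Fix $\varepsilon>0$ and $\gamma>1$ with $\gamma^5<1+\varepsilon$. Let $\Pi$ be the singleton partition or the one-block partition. A *certificate* $\chi=(G,x,Q,i_0)$ consists of:

- a matching $G$ and a starting stage $i_0\ge1$;
- a positive rational weight $x_V$ for each view $V$ of $G$;
- for each view, a closed $\ell_\infty$-ball $Q_V$ of laws on $\{0,1\}^V$, with rational center and radius.

The certificate is *admissible* if it is sound (S) and economical (E):

- **(S)** $\sum_Vx_V\mathrm{KL}(p_V\|\lambda_V)\ge\gamma^2$ for all $\lambda\in\Lambda(G)$ and all choices of $p_V\in Q_V$.
- **(E)** $\operatorname{cost}(x)\le\gamma^4C_\Pi(\nu')$ for every instance $\nu'$ with $G^*(\nu')=G$ and $\nu'_V\in Q_V$ for all $V$.

The agents test a certificate in a *trial*. They pull $G$ throughout, except that agent $m$ can *signal* agent $m'$ by pulling $G_{m'}$ once. Each signalling round is reserved for one sender and one receiver.

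> **Algorithm 1: Trial of $\chi$.** For stages $i=i_0,i_0+1,\dots$:
>
> 1. **Sample.** Observe one view per round, in a fixed order, until each view $V$ has $\lceil x_V\gamma^i\rceil$ samples in this trial.
> 2. **Report** (one-block partition only). Each agent $m\ge2$ splits its new observations into words of $\lfloor\gamma^i\rfloor$ bits, padding the last. Each word gets a window of $2^{\lfloor\gamma^i\rfloor}$ rounds. The agent signals agent 1 in the round indexed by the word.
> 3. **Test.** The first agent of each block checks that the empirical law of each view $V$ of that block lies in $Q_V$. In $M-1$ reserved rounds, agents with a failed test signal agent 1. In $M-1$ more rounds, agent 1 signals all others if any test failed, in which case the trial ends.
> 4. **Exploit.** Pull $G$ for $\lceil e^{\gamma^i}\rceil$ rounds.

There are countably many admissible certificates, which we list in advance as $\chi_1,\chi_2,\dots$. The policy runs *sweeps* $r=1,2,\dots$, and sweep $r$ tries $\chi_1,\dots,\chi_{k(r)}$ in order. The slowly growing function $k(r)$ is specified in Appendix B.

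### 4.2 The `L-CV` and `P-CV` Algorithms

The singleton partition gives *Local Certify-and-Verify* (`L-CV`). The one-block partition gives *Pooled Certify-and-Verify* (`P-CV`). Both are decentralized, and neither knows $T$ or the instance.

**Theorem 3.** *On every instance $\nu$:*

1. *`L-CV` has $\sup_TR_\nu(T)<\infty$ and $\limsup L_\nu(T)/\ln T\le(1+\varepsilon)C_{\rm loc}(\nu)$;*
2. *`P-CV` has $R_\nu(T)=O(\log\log T)$ and $\limsup L_\nu(T)/\ln T\le(1+\varepsilon)C_{\rm cen}(\nu)$;*
3. *the centralized version of `P-CV`, which skips the reports, has the same hint bound and $\sup_TR_\nu(T)<\infty$.*

The regret includes all collisions. Part 1 therefore refutes Conjecture 1 of Mirfakhar et al. (2025), which asserts $\Omega(\log T)$ communication regret. Theorems 1–3 give Table 1. The proof is in Appendix B.

### 4.3 Sharpness: The `Handshake` Algorithm

Let $M=2$, $K=3$ and $0<\Delta\le1/8$. Define $\nu^\Delta$ by the means
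$$\begin{pmatrix}1/2&\Delta&\Delta\\1/2&2\Delta&\Delta\end{pmatrix},$$
where $X_{1,1}=X_{2,1}$, and this common bit and the other four entries are independent. The optimal matching is $G^*=(1,2)$ and the minimum gap is $\Delta$.

The agents check that they see the same rewards on arm 1 by swapping arms at a time computed from those rewards. For a parameter $d\ge1$, put $s_i=2+d2^i$, $n_i=\lceil256s_i/\Delta\rceil$ and $W_i=\lceil e^{s_i}\rceil$. Let $H_i:\{0,1\}^{n_i}\to[W_i]$ be independent, shared, uniformly random functions.

> **Algorithm 2: `Handshake`.** Agent $m$ pulls arm $m$ by default. For stages $i=1,2,\dots$:
>
> 1. For $n_i$ rounds, each agent queries the other's arm. Let $w_m$ be the string of values of $X_{m,1}$ in these rounds. For $n_i$ more rounds, both query arm 3.
> 2. Using $n_i$ fresh samples per edge, test that $\hat\mu_{1,1}\ge3/8$, that $\hat\mu_{2,2}\ge15\Delta/8$, and that $\hat\mu_{1,2},\hat\mu_{1,3},\hat\mu_{2,3}\le9\Delta/8$. Each agent has one reserved round in which to signal a failure.
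> 3. In a window of $W_i$ rounds, agent $m$ pulls the other's arm in round $H_i(w_m)$.
>
> At the first collision, both agents start `L-CV` with $\varepsilon=\Delta$.

If the two hash values agree, the agents swap once without colliding. Otherwise they collide in the earlier of the two rounds.

**Theorem 4.** *There is an absolute constant $A$ such that, for all $\Delta\in(0,1/8]$ and $\theta\in[0,1]$, some consistent decentralized policy satisfies, on $\nu^\Delta$,*
$$\limsup_{T\to\infty}\frac{L(T)}{C_{\rm loc}\ln T}\le1-\theta+A\Delta,\qquad\limsup_{T\to\infty}\frac{R(T)}{\Delta\log_2\ln T}\le\theta .$$
*Moreover, $C_{\rm cen}(\nu^\Delta)\le A\Delta\,C_{\rm loc}(\nu^\Delta)$.*

Thus, for $q=2$, neither the constants nor the linear shape of Theorem 2 can be improved. The proof is in Appendix C.

### 4.4 Known Horizon

Theorem 2 uses the hint budget at every time scale. A policy that knows $T$ can spend its hints early and escape the bound.

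**Proposition 2.** *For every instance $\nu$ and $\varepsilon>0$, there are decentralized policies $\pi_T$ such that $\sup_TR^{\pi_T}_\lambda(T)<\infty$ on every instance $\lambda$, and $\limsup L^{\pi_T}_\nu(T)/\ln T\le(1+\varepsilon)C_{\rm cen}(\nu)$.*

## 5 Conclusion

Decentralized agents can achieve bounded total regret with logarithmically many hints. On almost every instance, however, an anytime policy that approaches the centralized number of hints must pay regret of order $\log\log T$, and this order suffices.

Our upper bounds are asymptotic. We do not control their additive constants or their computation. The critical budgets $h=C_{\rm cen}$ and $h=C_{\rm loc}$ remain open, as does the sharpness of the base $q$ in Theorem 2 for $q\ge3$.

## A Analysis of the Lower Bounds

Fix $\nu$ and $\Pi$, and write $C=C_\Pi(\nu)$. Both theorems follow from one lemma, which is proved in Section A.3.

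**Lemma 1.** *Consider a consistent policy, assumed decentralized if $q\ge2$. For each $\varepsilon\in(0,1/3)$ there is $b\ge1$ such that, with $\mathbb P_\nu$-probability tending to one as $t\to\infty$,*
$$\frac{(1+\varepsilon)\ell(t)}{C}+\sum_{s\le t:\ G(s)\ne G^*}\big[(1+\varepsilon)(q-1)\ln s+b\big]\ \ge\ (1-2\varepsilon)\ln t.\tag{1}$$

### A.1 Proof of Theorem 1

Take $q=1$. The left side of (1) is nonnegative, so taking expectations gives
$$(1+\varepsilon)L_\nu(T)/C_{\rm cen}+bR_\nu(T)/\Delta\ge(1-2\varepsilon-o(1))\ln T.$$
The claim follows for small enough $\varepsilon$. ∎

### A.2 Proof of Theorem 2

Let $\rho=\limsup L_\nu(T)/(C\ln T)$, which we may assume is finite. Put $a=(1+2\varepsilon)(q-1)$. Let $t_1<t_2<\cdots$ be the deviation times, and set
$$u_i=\max\{\ln t_i,\ b/\varepsilon\},\qquad f(v)=v-a\sum_{i:\,u_i\le v}u_i .$$

**Step 1: hints control $f$.** The term of (1) for $t_i$ is at most $au_i$. For $v\ge b/\varepsilon$, we have $u_i\le v$ exactly when $t_i\le e^v$. Applying Lemma 1 with $t=\lfloor e^v\rfloor$ shows that
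$$f(v)\le3\varepsilon v+(1+\varepsilon)\ell(e^v)/C$$
with probability tending to one as $v\to\infty$.

Use this at the finitely many points $v=j\varepsilon u$ with $1\le j\le1/\varepsilon$. We have $f(0)=0$ and $f(v')\le f(v)+v'-v$ for $v'\ge v$, and $\ell$ is nondecreasing. Hence, with probability tending to one as $u\to\infty$,
$$\sup_{0\le v\le u}f(v)\le4\varepsilon u+(1+\varepsilon)\ell(e^u)/C.$$
The supremum is always at most $u$, so
$$\mathbb E\sup_{0\le v\le u}f(v)\le\big(4\varepsilon+(1+\varepsilon)\rho+o(1)\big)u.\tag{2}$$

**Step 2: a queue.** Treat deviation $i$ as a job that arrives at time $u_i$ and takes time $au_i$ to serve. Its service interval is $J_i=[\beta_i,\beta_i+au_i)$, where
$$\beta_1=u_1,\qquad\beta_i=\max\{u_i,\ \beta_{i-1}+au_{i-1}\}.$$
These intervals are disjoint. Let $J$ be their union.

If $v\notin J$, induction on $i$ shows that every $J_i$ with $u_i\le v$ lies in $[0,v]$. Indeed, the previous interval ends by $v$, so $\beta_i\le v$, and $v\notin J_i$. Thus the Lebesgue measure of $[0,v]\setminus J$ is at most $f(v)$. Taking the supremum over $v\in[0,u]\setminus J$ gives
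$$|[0,u]\setminus J|\le\sup_{0\le v\le u}f(v).\tag{3}$$

**Step 3: averaging over time scales.** Since $\beta_i\ge u_i$, we have $\int_{J_i}dv/v\le\ln(1+a)$. Let $w=\ln T$. By Fubini's theorem,
$$\int_1^w\frac{|[0,u]\setminus J|}{u^2}\,du\ \ge\ \ln w-\sum_{i:\,u_i\le w}\int_{J_i}\frac{dv}v\ \ge\ \ln w-D(T)\ln(1+a).$$
Take expectations and use (2) and (3):
$$\ln(1+a)\,\frac{R_\nu(T)}{\Delta}\ge\big(1-4\varepsilon-(1+\varepsilon)\rho-o(1)\big)\ln\ln T.$$
Divide by $\ln\ln T$, let $T\to\infty$, and then let $\varepsilon\to0$. Since $1+a\to q$, the theorem follows. ∎

### A.3 Detailed Lemmas Required for the Lower Bounds

Call $\lambda\in\operatorname{Alt}_\Pi(\nu)$ *regular* if:

- it is an instance with $G^*(\lambda)\ne G^*$;
- its blocks are independent;
- in each block $B$, it draws $X_{G^*_B}$ from $\nu_{G^*_B}$ and then the remaining entries from a strictly positive kernel $\kappa_B$.

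For regular $\lambda$, every $\mathrm{KL}(\nu_V\|\lambda_V)$ is finite, and it is zero on views of cost zero.

**Lemma 2.**

1. *The infimum defining $I_\Pi$ may be restricted to regular alternatives.*
2. *$0<C<\infty$, and the infimum defining $C$ is attained.*
3. *If instances $\nu^n$ have optimal matching $G^*$ and $\nu^n_V\to\nu_V$ for every view $V$, then $\liminf C_\Pi(\nu^n)\ge C$.*
4. *For each $\varepsilon>0$, there is a finite set $F$ of regular alternatives such that every $x\ge0$ satisfies $\min_{\lambda\in F}\sum_Vx_V\mathrm{KL}(\nu_V\|\lambda_V)\le(1+\varepsilon)\operatorname{cost}(x)/C$.*

*Proof.* (1) Let $\lambda\in\operatorname{Alt}_\Pi(\nu)$ have block marginals $\lambda_B$, and let $G'\neq G^*$ be a matching at least as good as $G^*$ under $\lambda$. Let $\lambda'_B$ have marginal $\nu_{G^*_B}$, with independent Bernoulli$(\xi_e)$ entries on its other edges, where $\max_f\mu_f<\xi_e<1$. For $\eta\in(0,1)$, put
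$$\lambda^\eta=\bigotimes_B\big[(1-\eta)\lambda_B+\eta\lambda'_B\big].$$
Under $\lambda^\eta$, the matching $G'$ strictly beats $G^*$. A matching is determined by its edges outside $G^*$, so for generic $\xi$ all matchings have distinct utilities. Then $\lambda^\eta$ is regular, and $\mathrm{KL}(\nu_V\|\lambda^\eta_V)\le\mathrm{KL}(\nu_V\|\lambda_V)-\ln(1-\eta)$. Let $\eta\to0$.

(2) For generic $\xi$, the law $\bigotimes_B\lambda'_B$ is a regular alternative, which gives $C>0$. Every alternative changes some mean by at least $\Delta/M$. By Pinsker's inequality, $x\equiv M^2/(2\Delta^2)$ is therefore feasible. The feasible set is closed by part 1, and the weights of cost-zero views can be set to zero. Hence the infimum is attained.

(3) We may assume the lower limit is finite. Pass to a subsequence that attains it and along which optimal weights $x^n$, zero on cost-zero views, converge to some $x$. Given a regular alternative $\lambda$ for $\nu$, build $\lambda^n$ from the marginals $\nu^n_{G^*_B}$ and the same kernels. For large $n$ we have $\lambda^n\in\operatorname{Alt}_\Pi(\nu^n)$. For a view $V$ of $B$,
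$$\mathrm{KL}(\nu^n_V\|\lambda^n_V)=H(\nu^n_{G^*_B})-H(\nu^n_V)-\mathbb E_{\nu^n}\ln\kappa_V(X_{V\setminus G^*}\mid X_{G^*_B}),$$
where $H$ is entropy and $\kappa_V>0$ is the corresponding marginal of $\kappa_B$. This converges to $\mathrm{KL}(\nu_V\|\lambda_V)$. Thus $x$ is feasible for $\nu$ by part 1.

(4) By homogeneity, it suffices to consider the compact simplex of weights of cost one supported on positive-cost views. There $I_\Pi(x)\le1/C$. By part 1, the open sets $\{x:\sum_Vx_V\mathrm{KL}(\nu_V\|\lambda_V)<(1+\varepsilon)/C\}$, for regular $\lambda$, cover the simplex. Take a finite subcover. ∎

*Proof of Lemma 1.* Take $F$ from Lemma 2(4).

**Step 1: likelihood ratios.** Let $O_B(s)$ be the set of edges pulled or queried by block $B$ in round $s$. For $\lambda\in F$, define
$$Z_B=\sum_{s\le t}\ln\frac{\nu_{O_B(s)}}{\lambda_{O_B(s)}}\big(X_{O_B(s)}(s)\big),\qquad Z=\sum_BZ_B .$$
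This includes entries hidden from an agent by a collision. Under $\nu$, the summands take finitely many values, all finite by regularity. Choose $b\ge1$ that bounds the sum of their absolute values in one round, for all $\lambda\in F$.

Call a round *active* if it contains a hint or is a deviation. The summands vanish in all other rounds. Let $\mathcal E$ be the event that (1) fails. On $\mathcal E$ there are at most $N=\max\{C,1\}\ln t$ active rounds.

In a round that is not a deviation, each $O_B(s)$ is a view. Let $n_V$ count the uses of $V$ in such rounds, so that $\operatorname{cost}(n)\le\ell(t)$. Subtracting conditional means gives
$$Z\le\sum_Vn_V\mathrm{KL}(\nu_V\|\lambda_V)+bD(t)+Y_t,$$
where $Y$ is a martingale whose increments are bounded by $2b$ and vanish in inactive rounds. Stop $Y$ after $\lfloor N\rfloor$ active rounds. Chebyshev's inequality then gives $\mathbb P_\nu(\mathcal E,\ Y_t>\varepsilon\ln t)=O(1/\ln t)$.

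Put $S=(1+\varepsilon)\sum_{s\le t:\,G(s)\ne G^*}\ln s$. By the choice of $F$, outside an event of probability $o(1)$, the event $\mathcal E$ implies that some $\lambda\in F$ satisfies
$$Z+(q-1)S\le(1-\varepsilon)\ln t,\qquad D(t)\le N,\qquad\max_B|Z_B|\le bN.\tag{4}$$
It remains to show that (4) has $\mathbb P_\nu$-probability $o(1)$ for each fixed $\lambda\in F$.

**Step 2: rectangles.** Condition on all the policy's randomness. The *record* of a run is $\sigma=(G(1),\dots,G(t),(z_B)_B)$, where $z_B=\lceil Z_B\rceil$.

Given $\sigma$, simulate block $B$ on its own rows of rewards, with the collisions that $\sigma$ dictates. Let $\mathcal A_B$ be the event that the block pulls as $\sigma$ prescribes and produces the value $z_B$. By induction on the rounds, the record equals $\sigma$ exactly when all the events $\mathcal A_B$ occur.

Each $\mathcal A_B$ is a disjoint union of histories $(X_{O_B(s)}(s))_{s\le t}$. The $\lambda$-probability of such a history is $e^{-Z_B}$ times its $\nu$-probability. The blocks are independent under $\lambda$, and $\mathbb P_\nu(\mathcal A_B)\ge\mathbb P_\nu(\sigma)$. Therefore
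$$\mathbb P_\lambda(\sigma)=\prod_B\mathbb P_\lambda(\mathcal A_B)\ \ge\ e^{-\sum_Bz_B}\,\mathbb P_\nu(\sigma)^q.\tag{5}$$

**Step 3: counting records.** Consider the records of runs that satisfy (4). Call such a record *light* if $\mathbb P_\nu(\sigma)<e^{-S}t^{-\varepsilon/(2q)}$. Summing over all sequences of profiles,
$$\sum e^{-S}\le\prod_{s\ge1}(1+K^Ms^{-1-\varepsilon})<\infty .$$
There are $O((\ln t)^q)$ choices of $(z_B)_B$. The light records thus have total probability $o(1)$, uniformly in the policy's randomness.

For every other record, (4) and (5) give $\mathbb P_\nu(\sigma)\le e^qt^{1-\varepsilon/2}\mathbb P_\lambda(\sigma)$. These records pull $G^*(\nu)$ at least $t-N$ times, and this matching is suboptimal under $\lambda$. After averaging over the policy's randomness, their total $\nu$-probability is at most
$$e^qt^{1-\varepsilon/2}\,\frac{R_\lambda(t)}{\Delta(\lambda)(t-N)},$$
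which tends to zero by consistency. ∎

### A.4 Proof of Proposition 1

Both constants are positive and finite by Lemma 2. The positive-cost singleton views are $V_e=\{(m,G^*_m),e\}$ for $e=(m,k)\notin G^*$. Take optimal weights $x_e$ on them, and give weight $x_e$ to the one-block view $V'_e=G^*\cup\{e\}$. The cost is unchanged. Every one-block alternative is also a singleton alternative, so it satisfies
$$\sum_ex_e\mathrm{KL}(\nu_{V'_e}\|\lambda_{V'_e})\ge\sum_ex_e\mathrm{KL}(\nu_{V_e}\|\lambda_{V_e})\ge1.\tag{6}$$
Hence $C_{\rm cen}\le C_{\rm loc}$.

(1) Split each view of a feasible one-block solution into its rows, keeping its weight. This preserves the cost. If the rows of $\nu$ are independent, every regular singleton alternative is a one-block alternative, and the divergences add over rows. The split weights are feasible by Lemma 2(1).

(2) Suppose that $\nu$ has full support. Suppose also that, for every $e\notin G^*$ and $y\in\{0,1\}$, the conditional law $\nu(\cdot\mid y,z)$ of $X_{G^*}$ given $X_{V_e}=(y,z)$ depends on $z$. Since $M\ge2$, these conditions fail only on the zero sets of finitely many nonzero polynomials. The same is true of the conditions that define an instance.

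By compactness and lower semicontinuity, the left side of (6) attains its minimum at some one-block alternative $\lambda$. Suppose the minimum is 1. Then some $e$ has
$$0<\mathrm{KL}(\nu_{V_e}\|\lambda_{V_e})=\mathrm{KL}(\nu_{V'_e}\|\lambda_{V'_e})<\infty .$$
By the chain rule, $\lambda$ and $\nu$ have the same conditional law of $X_{G^*}$ given $X_{V_e}$. Since $\lambda_{G^*}=\nu_{G^*}$, for each $y$ we get
$$\sum_{z\in\{0,1\}}(\lambda_{V_e}-\nu_{V_e})(y,z)\,\nu(\cdot\mid y,z)=0 .$$
Two distinct probability laws are linearly independent, so $\lambda_{V_e}=\nu_{V_e}$, a contradiction. The minimum therefore exceeds 1, and scaling the weights down gives $C_{\rm cen}<C_{\rm loc}$. ∎

## B Analysis of `L-CV` and `P-CV`

We use two lemmas, which are proved in Section B.3.

**Lemma 3.** *For each instance $\nu$, there are $x$ and $Q$ such that $(G^*,x,Q,i_0)$ is admissible for all $i_0$, and $\nu_V\in Q_V$ for all $V$. Under $\nu$, the probability that its trial ever ends tends to zero as $i_0\to\infty$.*

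**Lemma 4.** *A trial of an admissible certificate has the following properties, with constants that depend only on $M,K,\gamma$ and $x$.*

1. *Stage $i$ lasts $O(e^{\gamma^i})$ rounds and contains $O(1)$ signals. Without reports, only a stage that ends the trial contains signals.*
2. *If stage $i>i_0$ begins by time $T$, then $\gamma^i\le\gamma\ln T$. By time $T$, the trial uses at most $\operatorname{cost}(x)\max\{\gamma^{i_0},\gamma\ln T\}+O(1)$ hints.*
3. *Under every $\lambda\in\Lambda(G)$, its expected length is $O(e^{\gamma^{i_0}})$.*

### B.1 Proof of Theorem 3

If a trial's matching is optimal, only its signals cause regret. Otherwise the instance lies in $\Lambda(G)$, and each round costs at most $M$. By Lemma 4, each admissible $\chi$ has a constant $A_\chi\ge1$ such that, on every instance and for all $T\ge16$:

- its trial uses at most $A_\chi\ln T$ hints by time $T$;
- its expected length is at most $A_\chi$ if its matching is not optimal;
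- its expected regret by time $T$ is at most $A_\chi$ without reports, and at most $A_\chi\ln\ln T$ with reports.

These bounds hold conditionally on the past, because each trial uses fresh rewards. Let $k(r)$ be the largest $k$ with $\sum_{j\le k}A_{\chi_j}\le rA_{\chi_1}$. Then $1\le k(r)<\infty$ and $k(r)\to\infty$.

Fix $\nu$. By Lemma 3, some admissible certificate has a trial that never ends with probability at least $1/2$. It belongs to every sufficiently late sweep. The number $N$ of sweeps started therefore has a geometric tail, and
$$\sum_{r\ge1}rA_{\chi_1}\,\mathbb P(N\ge r)<\infty .$$
This proves all three regret bounds. It also shows that the expected total time spent in trials of suboptimal matchings is finite.

Almost surely, some trial never ends. Its matching is almost surely $G^*$, by Lemma 4(3). The strong law of large numbers and the closedness of $Q_V$ show that $\nu_V\in Q_V$ for all its views. Now (E) and Lemma 4(2) give
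$$\limsup_{T\to\infty}\ell(T)/\ln T\le\gamma^5C_\Pi(\nu)\quad\text{almost surely}.$$
For $T\ge16$, the ratio $\ell(T)/\ln T$ is bounded by the integrable variable $A_{\chi_1}N^2$. The reverse Fatou lemma gives the hint bounds. ∎

### B.2 Proof of Proposition 2

Take the one-block certificate for $\nu$ from Lemma 3, and fix $\eta\in(0,1)$. For large $T$, choose $i_0$ with $\eta\ln T/\gamma<\gamma^{i_0}\le\eta\ln T$, and let $\tau=\lceil e^{\gamma^{i_0}}\rceil$.

Run `L-CV` for $\tau$ rounds. All agents know which matching was on trial in each round. If it was $G^*(\nu)$ in at least half of them, run a trial of the chosen certificate. If that trial ends, or is never started, restart `L-CV`.

The runs of `L-CV` have bounded regret on every instance $\lambda$. For the extra trial there are two cases.

- If $G^*(\lambda)\ne G^*(\nu)$, it starts with probability $O(1/\tau)$, by Section B.1 and Markov's inequality. Its expected length is then $O(\tau)$.
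- If $G^*(\lambda)=G^*(\nu)$, it begins at most $3+\log_\gamma(1/\eta)$ stages by time $T$, each with $O(1)$ signals.

Its regret is bounded in both cases. Under $\nu$, it starts and survives with probability $1-o(1)$. The expected number of hints is thus at most $(\eta\gamma^5C_{\rm loc}+\gamma^5C_{\rm cen}+o(1))\ln T$. Take $\eta$ small. ∎

### B.3 Detailed Lemmas Required for Theorem 3

*Proof of Lemma 3.* Let $x^*$ attain $C_\Pi(\nu)$. On positive-cost views, choose positive rationals $x_V\ge\gamma^3x^*_V$ with $\operatorname{cost}(x)<\gamma^4C_\Pi(\nu)$. Give each cost-zero view the weight $n$. Let $Q_V$ be a rational ball of diameter at most $1/n$ with $\nu_V$ in its interior, relative to the simplex. By Lemma 2(3), condition (E) holds for large $n$.

Suppose (S) fails for infinitely many $n$, with witnesses $\lambda^n$ and $p^n_V$. Along a subsequence, $\lambda^n\to\lambda\in\Lambda(G^*)$, while $p^n_V\to\nu_V$. On cost-zero views we have $\mathrm{KL}(p^n_V\|\lambda^n_V)\le\gamma^2/n$, so $\lambda\in\operatorname{Alt}_\Pi(\nu)$. Lower semicontinuity of $\mathrm{KL}$ gives
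$$\gamma^3\sum_Vx^*_V\mathrm{KL}(\nu_V\|\lambda_V)\le\gamma^2,$$
which contradicts the feasibility of $x^*$. Hence the certificate is admissible for large $n$.

By the strong law, the empirical law of each view almost surely stays in $Q_V$ from some sample size onward. This proves the last claim. ∎

*Proof of Lemma 4.* Stage $i$ collects $O(\gamma^i)$ bits. They form $O(1)$ words, each sent by one signal in a window of at most $e^{\gamma^i}$ rounds. This gives part 1. For part 2, stage $i>i_0$ is preceded by at least $e^{\gamma^{i-1}}$ rounds, and the trial uses $\operatorname{cost}(x)\gamma^i+O(1)$ hints through that stage.

For part 3, we use the method of types (Cover and Thomas 2006, Theorem 11.4.1). The empirical law of $n$ i.i.d. samples from a law $p$ on a finite set $\mathcal Y$ lies in a set $Q$ with probability at most $(n+1)^{|\mathcal Y|}\exp(-n\inf_{p'\in Q}\mathrm{KL}(p'\|p))$.

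Different views are sampled in different, prescheduled rounds, so their samples are independent. By (S), stage $i$ is passed with probability at most $\exp(O(i)-\gamma^{i+2})$. The expected length is therefore at most
$$O(e^{\gamma^{i_0}})+\sum_{i\ge1}\exp\big(O(i)+\gamma^{i+1}-\gamma^{i+2}\big),$$
and the series converges. ∎

## C Proof of Theorem 4

**The local threshold.** Let $\lambda$ have independent entries with the means of $\nu^\Delta$, except that $\mu_{2,1}=1/2+\Delta$. This is a singleton alternative. It changes only the view $\{(2,2),(2,1)\}$, with divergence $-\frac12\ln(1-4\Delta^2)\le3\Delta^2$. Hence
$$C_{\rm loc}(\nu^\Delta)\ge1/(3\Delta^2).\tag{7}$$

**Errors of the tests.** We use the Chernoff bound with $\mathrm{kl}(p,p')\ge(p-p')^2/(2\max\{p,p'\})$. Under $\nu^\Delta$, each of the five tests in stage $i$ fails with probability at most $e^{-n_i\Delta/256}\le e^{-s_i}$. The same bound applies to the probability of passing a test when the corresponding inequality below is violated:
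$$\mu_{1,1}\ge\tfrac14,\qquad\mu_{2,2}\ge\tfrac74\Delta,\qquad\mu_{1,2},\mu_{1,3},\mu_{2,3}\le\tfrac54\Delta.\tag{8}$$

**Consistency.** Suppose that (8) holds and $\mathbb P(X_{1,1}\ne X_{2,1})\le\Delta/4$. Then the matching $(1,2)$ has utility at least $\mu_{1,1}+\frac74\Delta$. The matchings $(1,3)$, $(2,1)$ and $(3,1)$ have utility at most $\mu_{1,1}+\frac32\Delta$. The matchings $(3,2)$ and $(2,3)$ are also worse than $(1,2)$, since $\frac54\Delta<\frac14$.

So if $G^*(\lambda)\ne(1,2)$, then either (8) fails or $\mathbb P_\lambda(w_1=w_2)\le e^{-n_i\Delta/4}\le e^{-s_i}$. Distinct strings have equal hashes with probability $1/W_i\le e^{-s_i}$. Given the past, stage $i$ is therefore passed with probability at most $2e^{-s_i}$.

Stage $i$ lasts $O(e^{s_i}/\Delta)$ rounds, and $s_i-\sum_{j<i}s_j=2+2d-2(i-1)$. The expected time before `L-CV` starts is thus at most
$$O(1/\Delta)\,e^{2+2d}\sum_{i\ge1}(2/e^2)^{i-1}<\infty,$$
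so the regret is bounded on these instances.

If $G^*(\lambda)=(1,2)$, each stage contains at most one deviation. If stage $i\ge2$ begins by time $T$, then $s_{i-1}\le\ln T$. For $T\ge e^{s_1}$, every stage $i$ begun by time $T$ therefore satisfies
$$i\le1+\log_2\ln T,\qquad\sum_{j\le i}s_j\le3s_i\le6\ln T.\tag{9}$$
The regret on these instances is $O(\log\log T)$. Hence `Handshake` is consistent.

**Performance on $\nu^\Delta$.** Here $w_1=w_2$ always, and each swap costs exactly $\Delta$. By (9) and Theorem 3,
$$R(T)\le\Delta\log_2\ln T+O(1).$$
Choose $d$ so that $5\sum_ie^{-s_i}\le\Delta$. Then `L-CV` starts with probability at most $\Delta$. Stage $i$ uses $4n_i\le1028s_i/\Delta$ hints. By (9) and (7),
$$\limsup_{T\to\infty}\frac{L(T)}{\ln T}\le\frac{6168}\Delta+\Delta(1+\Delta)C_{\rm loc}=O(\Delta)\,C_{\rm loc}.$$
Theorem 1 now gives $C_{\rm cen}=O(\Delta)\,C_{\rm loc}$.

Finally, use a shared coin to run `Handshake` with probability $\theta$, and `L-CV` with $\varepsilon=\Delta$ otherwise. This policy is consistent. Its regret and hint complexity are the corresponding averages, which satisfy the stated bounds. ∎
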